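# CLUSTERING WITH BURSTS OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $(k,z)$-clustering of a sequence of $n$ Euclidean points whose outliers come in *bursts*: the objective may discard $m$ intervals of at most $L$ consecutive points. Coresets for $mL$ unrestricted outliers need $\Omega(mL)$ points. We show that bursts admit summaries whose size does not depend on $L$, and we determine the worst-case size for every fixed $m$ and every $k\ge3$. It is $k(k\log n)^r$, where $r=\lfloor m/2\rfloor$ for an offline coreset, $r=m-1$ for cost estimation in one pass, and $r=m$ for a coreset of all prefixes. The upper and lower bounds agree up to a polynomial in $1/\varepsilon$ and logarithms, of degree independent of $m$. Sliding windows, in contrast, require $\Omega(mL)$ bits, which we nearly match for long bursts.

## 1 INTRODUCTION

The usual way to protect a clustering from corrupted data is to let it ignore a bounded number of arbitrary points (Charikar et al., 2001). In a stream, however, corruption often has a duration: a sensor fails, emits a long run of meaningless readings, and recovers. The number of incidents is then small although the number of bad points is large.

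Call a set of at most $L$ consecutive indices a *burst*. For a sequence $X=(x_1,\dots,x_q)$ with weights $w_t$, a set $C$ of at most $k$ centers, and an exponent $z$, define

$$\mathrm{cost}^{(m)}(X,C):=\min_{\text{bursts }I_1,\dots,I_m}\ \sum_{t\notin I_1\cup\dots\cup I_m}w_t\,\mathrm{dist}^z(x_t,C).\tag{1}$$

Input streams have unit weights. The case $L=1$ is ordinary clustering with $m$ outliers, and $m=0$ is *vanilla* clustering.

**Coresets with many outliers.** Existing robust coresets pay for every outlier. With a budget of $mL$ points, their size is $O(mL)+\widetilde O(k\varepsilon^{-z-2})$ (Huang et al., 2026b), and the first term is necessary (Huang et al., 2023). Anonymous (2026) recently brought robust coresets to sliding windows, through a summary that answers prefix queries and can be merged. At this budget, its size bound contains the term $kdmL/\varepsilon$. That work uses the order of arrival to decide which points are active, but the order has no bearing on which points may be discarded. We ask:

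*If outliers arrive in bursts, can a summary pay for the number of bursts instead of the number of outliers?*

A negative answer looks plausible. The best bursts depend on $C$, they may begin anywhere, and moving one by a single step can expose an arbitrarily expensive point.

**Main result.** The answer is yes offline, in one pass and for all prefixes, at three different prices. For sliding windows it is no.

Throughout, $z\ge1$ is a fixed integer, and constants depend only on $z$. Inputs have at most $n$ points from $[\Delta]^d$, and $\ell:=\log(nd\Delta/\varepsilon)$. The notation $O^*$ hides a factor $(m\ell/\varepsilon)^{O(1)}$, *whose degree does not depend on $m$*. A *record* is a point with an index and a weight.

**Theorem 1.1.** *Let $1\le k,m,L\le n$ and $0<\varepsilon<1$. There is $K=O(k\log n)$ such that randomized algorithms achieve the following with high probability.*

- *(a) Offline: an $\varepsilon$-coreset for $m$ bursts, of size $O^*(kK^{\lfloor m/2\rfloor})$.*
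- *(b) One pass: a $(1\pm\varepsilon)$-estimate of (1) for every $C$ after every update, using $O^*(kK^{m-1})$ records.*
- *(c) All prefixes: one weighted subsequence that is an $\varepsilon$-coreset on every prefix, maintained in one pass using $O^*(kK^{m})$ records.*
- *(d) Sliding windows: an $\varepsilon$-coreset of the last $W$ points, for every $W$ after every update, using $O(mL\log n)+O^*(kK^m)$ records.*

Updates take time polynomial in the space used. All three exponents are optimal, and the factor $\log n$ in the base is necessary. The lower bounds apply to arbitrary data structures.

**Theorem 1.2.** *Consider data structures that estimate (1), for a given $C$, within a factor $2$ with probability $2/3$. There is a constant $c$ such that the following holds, even for distinct points with $d=1$ and $\Delta=\mathrm{poly}(n)$. Let $k\ge3$, $m\ge1$, $n\ge(km\log n)^{cm}$, and*

$$K_-:=\frac{k\log n}{c\,m\log(2m)}.$$

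*For a suitable $L$ in each case, settings (a), (b) and (c) require*

$$\Omega\big(kK_-^{\lfloor m/2\rfloor}\big),\qquad\Omega\big(kK_-^{m-1}\big),\qquad\Omega\big(kK_-^{m}\big)$$

*bits, respectively. The second bound also holds for estimating only the optimal cost. Setting (d) requires $\Omega(mL)$ bits for all $k,m,L\ge1$ and every window length $W$ with $mL<W\le n/2$.*

For example, with three bursts of any length, the dependence on $k$ is $k^2$ offline, $k^3$ in one pass, and $k^4$ for all prefixes.

The theorems also separate the two operations in the interface of Anonymous (2026). For fixed $k,m,\varepsilon$, prefix queries need only polylogarithmically many records. A summary that could also be merged would give a sliding-window algorithm, so it must grow almost linearly in $L$.

Both the exponential dependence on $m$ and the sliding-window barrier come from enforcing the length $L$ exactly.

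**Theorem 1.3.** *For $1/n\le\gamma\le1$, there is a sliding-window algorithm that stores $O^*(k/\gamma^2)$ records and, with high probability, can compute the following for every $C$: a value that is at most $1+\varepsilon$ times the cost with burst length $L$, and at least $1-\varepsilon$ times the cost with burst length $(1+\gamma)L$.*

Our results are aimed at long bursts, and they do not improve the known bounds for $L=1$. When $m$ grows, the bases $K$ and $K_-$ differ by a factor $O(m\log(2m))$. We have not optimized the factor hidden in $O^*$, and queries in Theorem 1.3 use exhaustive search.

**Technical overview.** We reduce to vanilla clustering by cutting the sequence into consecutive pieces and compressing each piece separately. To see why few cuts can suffice, slide the first burst to the right for as long as the cost of the prefix before it hardly increases. This can only help the rest of the solution. There is a small set of stopping positions that works for all $C$ at once. However, repeating the argument from each stopping position multiplies their number by roughly $(m/\varepsilon)k\log n$ per burst.

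**Our idea.** We track the optimal prefix cost with $j$ bursts at all accuracies simultaneously. Suppose an optimal solution pays for a long stretch after its last burst. That stretch cannot cost more than postponing the burst would. A coarse partition for $j-1$ bursts therefore supplies a *local* cost budget, which limits how many fine cuts are needed for $j$ bursts. The contributions of the different accuracies form a geometric series. Each burst then costs a factor $O(k\log n)$, free of $\varepsilon$, $m$ and $\Delta$. Offline, we work from both ends and halve the exponent.

### 1.1 Related Work

**Robust coresets and sliding windows.** Coresets for unrestricted outliers were developed by Huang et al. (2023), Jiang & Lou (2025) and Huang et al. (2026a). Their Euclidean size was settled up to logarithms by Huang et al. (2026b). Like Jiang & Lou, we treat vanilla coresets as a black box. Woodruff et al. (2023) construct vanilla coresets for all prefixes and use them for sliding windows. Sliding-window lower bounds are known for $k$-center with outliers (de Berg et al., 2021) and for fair clustering (Cohen-Addad et al., 2025).

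**Structured corruption and segmentation.** Surianarayanan et al. (2025) study approximation algorithms for $k$-center when whole sets from a given family may be discarded. Prabhu et al. (2026) consider corruption of the coreset itself. In segmentation coresets (Rosman et al., 2014), each time segment has its own model, whereas in (1) all surviving segments share $k$ centers. Restricting a dynamic program to positions where its value changes appreciably is a known device for a single cost function (Guha et al., 2006; Tatti, 2018). We need one set of positions for all center sets. We know of no earlier summary bounds for objective (1).

## 2 PRELIMINARIES

**Notation.** We write $X_{\le t}$, $X_{>a}$ and $X_{(a,t]}$ for contiguous subsequences, $X\circ Y$ for concatenation, and $\lambda X$ for $X$ with its weights multiplied by $\lambda$. Center sets satisfy $C\subset\mathbb R^d$ and $1\le|C|\le k$. Put

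$$f^C(a,t]:=\sum_{a<i\le t}w_i\,\mathrm{dist}^z(x_i,C),$$

which is zero when $t\le a$. Unless stated otherwise, weights are nonnegative integers with total $O(n)$. We may assume that $\varepsilon$ is below a small constant. High probability means $1-e^{-c'\ell}$ for any desired constant $c'$.

A *reweighting* of $X$ has the same points at the same indices, with new weights that vanish wherever those of $X$ do. Its *size* is the number of nonzero weights, and only these entries are stored.

**Definition 2.1 (Coreset for bursts).** *A reweighting $S$ of $X$ is an $\varepsilon$-coreset for $m$ bursts if, for every $C$ and every integer $0\le h\le m$,*

$$\mathrm{cost}^{(h)}(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}^{(h)}(X,C).$$

*It is a* prefix *coreset if $S_{\le t}$ is such a coreset of $X_{\le t}$ for every $t$. It is* two-sided *if the same also holds for every suffix.*

Bursts may be taken disjoint, and they may be empty. Singling out the $(i+1)$-st one from the left gives

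$$\mathrm{cost}^{(i+j+1)}(X,C)=\min_{0\le b-a\le L}\Big[\mathrm{cost}^{(i)}(X_{\le a},C)+\mathrm{cost}^{(j)}(X_{>b},C)\Big].\tag{2}$$

### 2.1 Vanilla tools

We fix a polynomial-time $\alpha$-approximation algorithm for weighted vanilla clustering, with $\alpha=O(1)$. Local search suffices and uses linear space (Gupta & Tangwongsan, 2008).

The next two lemmas are proved in Appendix A. The first is a two-sided variant of the online coreset of Woodruff et al. (2023), obtained by standard sampling.

**Lemma 2.2.** *A one-pass algorithm storing $k(\ell/\varepsilon)^{O(1)}$ records maintains, with high probability, a two-sided vanilla $\varepsilon$-coreset of its input, with integer weights.*

The second bounds the range of costs that we must examine. Set $R:=\sqrt d\,\Delta/\varepsilon$ and $U_0:=2^{-z}$. Given $X$ and $h$, call $C$ *moderate* if every grid point is within $2R$ of $C$ and $\mathrm{cost}^{(h)}(X,C)\ge U_0/4$.

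**Lemma 2.3.** *If a reweighting of $X$ preserves $\mathrm{cost}^{(h)}$ within $1\pm O(\varepsilon)$ for all moderate $C$, then it does so for all $C$.*

## 3 CORESETS FROM CUTS

We state the reduction and deduce Theorem 1.1 from it. We then construct the cuts and prove that they suffice.

### 3.1 The reduction and main results

**Lemma 3.1.** *Let $0\le r\le m$. A one-pass algorithm storing $O^*(K^r)$ records cuts $X$ into $O^*(K^r)$ consecutive pieces, deciding by the arrival of $x_t$ whether it opens a new piece. With high probability, every reweighting that is a vanilla prefix $\varepsilon$-coreset on each piece is a prefix $O(\varepsilon)$-coreset of $X$ for $r$ bursts.*

Vanilla prefix coresets are closed under concatenation, so additional cuts do no harm.

*Proof of Theorem 1.1.* We rescale $\varepsilon$ by a constant in each part. For (c), run Lemma 3.1 with $r=m$, and apply Lemma 2.2 to each piece as it arrives.

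For (b), maintain a prefix coreset for $m-1$ bursts in the same way, along with a two-sided vanilla coreset of the whole stream. These approximate the two terms of (2) for $i=m-1$ and $j=0$.

For (a), let $r=\lfloor m/2\rfloor$. Run Lemma 3.1 on $X$ and on its reversal, make both sets of cuts, and apply Lemma 2.2 to each piece. The result is a two-sided coreset for $r$ bursts, of size $O^*(kK^r)$. Every $1\le h\le m$ can be written as $i+j+1$ with $i,j\le r$. By (2), the result is a coreset for $m$ bursts.

Part (d) combines Lemma 3.1 with merge-and-reduce, keeping the last $mL$ entries of each block exactly. Its proof is in Appendix B.1. □

### 3.2 Flat partitions

Let $F=(F^C)_C$ be a family of nondecreasing functions on an interval of indices. A partition into subintervals is *$v$-flat* for $F$ if every $F^C$ varies by at most $v$ on every part.

We first treat the vanilla cost under a budget. The charging argument is in the spirit of sensitivity bounds (Langberg & Schulman, 2010; Cohen-Addad et al., 2023).

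**Lemma 3.2.** *There is $\sigma=O(k\log n)$ with the following property. Given an index $p$ and $b\ge v>0$, a one-pass algorithm storing $O^*(k)$ records finds, with high probability, a $v$-flat partition for*

$$F^C(t):=\min\{b,f^C(p,t]\},\qquad t\ge p,$$

*with at most $\sigma b/v$ parts. It decides on reading $x_t$ whether $t$ opens a part.*

*Proof.* We compute numbers $\iota_t$ such that $F^C(t)-F^C(t-1)\le\iota_t$ for all $C$, and $\sum_t\iota_t=O(bk\log n)$. Given these, keep a running sum. Whenever adding $\iota_t$ takes it above $v$, open a part at $t$ and reset the sum to zero. This partition is $v$-flat and has at most $1+\sum_t\iota_t/v$ parts.

*Definition of $\iota_t$.* Let $Q$ be the vanilla $\frac12$-coreset of $X_{(p,t-1]}$ maintained by Lemma 2.2. Set $\iota_t=0$ if $w_t=0$, or if the $\alpha$-approximation on $Q$ has cost above $2\alpha b$. In the latter case every $F^C$ has already reached $b$.

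Otherwise call $t$ *live*. Let $\rho_t$ be the least $\rho$ such that the closed ball of radius $\rho$ around $x_t$ has $Q$-weight at least $b/\rho^z$, with $\rho_t=\infty$ if $Q$ has no weight. Set

$$\iota_t:=\min\{b,\ w_t(3\rho_t)^z\}.$$

If $F^C(t-1)<b$, then $C$ costs at most $3b/2$ on $Q$. Some point $y$ of the ball then has $\mathrm{dist}^z(y,C)\le\frac32\rho_t^z$, so $\mathrm{dist}(x_t,C)\le3\rho_t$. Thus $\iota_t$ bounds the increment of $F^C$.

*The sum.* Let $T$ be the last live index, and let $A$ be an optimal vanilla solution for $X_{(p,T-1]}$. Its cost is at most $4\alpha b$. For $p<t<T$, let $\omega_t$ be the weight of the indices in $(p,t-1]$ that share the center of $x_t$ in $A$. The inequality $w_t>\omega_t$ holds $O(\log n)$ times per center. These indices, together with $T$, contribute $O(bk\log n)$.

Consider any other live $t$, and write $\rho=\rho_t$, which is finite. If $A$ has centers at distance less than $\rho/2$ from $x_t$, replace them all by one center at distance exactly $\rho/2$. Call the resulting set $C$, so that $\mathrm{dist}(x_t,C)\ge\rho/2$.

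We claim that $f^C(p,t-1]=O(b)$. This is clear if $C=A$. Otherwise, the points of $Q$ at distance less than $\rho$ from $x_t$ have weight at most $b/\rho^z$ and lie within $3\rho/2$ of $C$. For every other point, the replacement at most triples its distance to the centers. So $C$ costs $O(b)$ on $Q$, which proves the claim.

Averaging the triangle inequality over the earlier points in the cluster of $x_t$ gives

$$(\rho/2)^z\le\mathrm{dist}^z(x_t,C)\le3^{z-1}\left(\mathrm{dist}^z(x_t,A)+\frac{f^A(p,t-1]+f^C(p,t-1]}{\omega_t}\right).$$

Hence $\iota_t=O\big(w_t\,\mathrm{dist}^z(x_t,A)+b\,w_t/\omega_t\big)$. The first terms sum to $O(b)$. Since $w_t\le\omega_t$, we have $w_t/\omega_t\le\log_2(1+w_t/\omega_t)$, and these logarithms telescope to $O(\log n)$ per center. □

The next lemma accounts for one more burst. Fix $U>0$, and call $U,U/2,U/4,\dots$ the *scales*.

**Lemma 3.3.** *Let $H^C:\{0,\dots,q\}\to[0,U]$ be nondecreasing for every $C$, and define*

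$$G^C(t):=\min_{0\le a\le t}\big[H^C(a)+f^C(a,t]\big].\tag{3}$$

*Let $v$ be a scale. Suppose that for each scale $u\in[v/2,U/2]$ we have a $u$-flat partition $\mathcal P_u$ for $H$ with at most $M(U/u)^2$ parts. Subdivide each part of $\mathcal P_u$ by Lemma 3.2, starting at its first index, with budget $5u$ and accuracy $v$. The common refinement of these subdivisions is $v$-flat for $G$ and has at most $20\sigma M(U/v)^2$ parts.*

*Proof.* The number of parts is at most

$$\sum_{u\ge v/2}M\Big(\frac Uu\Big)^2\cdot\frac{5\sigma u}{v}=\frac{5\sigma MU^2}{v}\sum_{u\ge v/2}\frac1u\le20\sigma M\Big(\frac Uv\Big)^2.$$

Fix $C$ and drop it from the notation. Because $H$ is nondecreasing, allowing $a>t$ in (3) does not change the minimum. In particular, $G$ is nondecreasing.

Let $t<t'$ lie in one part of the refinement, let $a\le t$ attain $G(t)$, and put $g:=H(t)-H(a)$. From $G(t)\le H(t)$ we obtain the local budget

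$$f(a,t]\le g.\tag{4}$$

If $g\le v/2$, flatness of $\mathcal P_{v/2}$ gives

$$G(t')\le H(t')\le H(t)+v/2\le H(a)+v\le G(t)+v.$$

Otherwise choose the scale $u\in[v/2,U/2]$ with $u<g\le2u$. Let $p$ be the first index of the part of $\mathcal P_u$ containing $t$ and $t'$. Since $H(t)-H(p)\le u<g$, we have $a<p$. By (4), $f(p,t]\le2u$. Flatness of the subdivision now gives

$$\min\{5u,f(p,t']\}\le f(p,t]+v\le4u.$$

The cap $5u$ is therefore not reached, and $f(t,t']\le v$. Using the same $a$ in (3) at $t'$ yields $G(t')\le G(t)+v$. □

### 3.3 Correctness and cost guesses

*Proof of Lemma 3.1.* Let $q$ be the length of $X$. For a guess $U$, define

$$G_j^C(t):=\min\{U,\mathrm{cost}^{(j)}(X_{\le t},C)\},\qquad H_{j+1}^C(a):=G_j^C(\max\{a-L,0\}).$$

Also set $H_0^C(0):=0$ and $H_0^C(a):=U$ for $a\ge1$. Each pair $(H_j,G_j)$ satisfies (3). For $j=0$ this is immediate. For $j\ge1$, take $a$ to be the last discarded index, or $0$ if there is none.

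**The cuts.** Put $K:=20\sigma$, and let $\eta$ be the largest power of two that is at most $\varepsilon/(16(m+1))$. For each $j\le r$ and each scale $u\ge2^{j-r}\eta U$, we build a $u$-flat partition for $H_j$ with at most $2K^j(U/u)^2$ parts.

For $j=0$, use $\{0\}$ and $\{1,\dots,q\}$. Given the partitions for $H_j$, Lemma 3.3 provides those for $G_j$. Delaying their boundaries by $L$ provides those for $H_{j+1}$. As $K\ge4$, each partition has at most $2K^j4^{r-j}\eta^{-2}\le2K^r\eta^{-2}$ parts.

Do this for the $O(\ell)$ powers of two $U$ between $U_0$ and $O(nR^z)$. The pieces are the common refinement of the $\eta U$-flat partitions for $H_0,\dots,H_r$, over all guesses. There are $O^*(K^r)$ of them.

All partitions can be built together in one pass. For each tuple $(U,j,u,v)$, only one instance of Lemma 3.2 is running at any time, and the delayed boundaries wait in memory. No instance is needed when $r=0$. The space is therefore $O^*(K^r)$. Each instance uses fresh randomness on an input determined by the lower layers, so a union bound shows that all instances succeed.

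**Correctness.** Let $S$ be a vanilla prefix $\varepsilon$-coreset on each piece. Fix $C$ and $U$, put $v=\eta U$, and let $\tilde f,\tilde G_j,\tilde H_j$ denote the corresponding functions for $S$. We prove by induction that, pointwise,

$$|\tilde H_j-H_j|\le\varepsilon H_j+2jv,\qquad|\tilde G_j-G_j|\le\varepsilon G_j+2(j+1)v.\tag{5}$$

The first inequality is trivial for $j=0$, and for $j\ge1$ it follows from the second at $j-1$.

To deduce the second, take any $a$ and let $p\ge a$ be the last index of its part in the $v$-flat partition for $H_j$. The interval $(p,t]$ is empty or consists of whole pieces followed by a prefix of a piece. Hence $\tilde f(p,t]\in(1\pm\varepsilon)f(p,t]$. Recall that the minimum in (3) may range over all indices. We get

$$\tilde G_j(t)\le\tilde H_j(p)+\tilde f(p,t]\le(1+\varepsilon)\big(H_j(a)+v+f(a,t]\big)+2jv$$

and

$$\tilde H_j(a)+\tilde f(a,t]\ge(1-\varepsilon)\big(H_j(p)-v+f(p,t]\big)-2jv\ge(1-\varepsilon)G_j(t)-2(j+1)v.$$

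Minimizing over $a$ in both lines proves (5).

Now fix $t$, $h\le r$, and a center set $C$ that is moderate for $X_{\le t}$ and $h$, with cost $V$. Choose the guess $U\in[4V,8V)$. Then $G_h(t)=V$ and $2(h+1)v\le\varepsilon V$, so $\tilde G_h(t)\in(1\pm2\varepsilon)V$. This value is below $U$ and therefore equals $\mathrm{cost}^{(h)}(S_{\le t},C)$. Lemma 2.3 covers all remaining $C$. □

## 4 LOWER BOUNDS

We view a choice of bursts as a monotone path through a table.

**Lemma 4.1.** *If $X$ has unit weights and length $hL+q$, then*

$$\mathrm{cost}^{(h)}(X,C)=\min_\pi\sum_{i=1}^q\mathrm{dist}^z(x_{i+\pi(i)L},C),$$

*where $\pi$ ranges over the nondecreasing maps $\{1,\dots,q\}\to\{0,\dots,h\}$.*

*Proof.* Extend every burst to length $L$, push overlapping bursts to the right, and then push any overhang at the end back to the left. The discarded subset of $X$ only grows. For $h$ disjoint bursts of length $L$, the $i$-th surviving index is $i+\pi(i)L$, where $\pi(i)$ counts the bursts before it. Every nondecreasing $\pi$ arises in this way. □

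We call $x_{i+jL}$ the entry in *row* $j$ and *column* $i$. In our instance, the centers steer the path through one chosen entry of the middle row.

**The table.** Fix $0\le r\le m$, and set

$$\kappa:=\lfloor k/3\rfloor,\qquad s:=100m^2,\qquad D:=\Big\lfloor\frac{\log_sn}{2zm}\Big\rfloor,\qquad B:=\kappa D.$$

For large $c$, the hypothesis of Theorem 1.2 gives $D\ge1$ and $B\ge K_-$.

The columns are grouped into $N:=\kappa B^r$ *cells*, indexed in lexicographic order by

$$e=(e_0,\dots,e_r)\in\{0,\dots,B-1\}^r\times\{0,\dots,\kappa-1\}.$$

Each cell consists of *slots* $0,\dots,2r$, and each slot has $s^{zrD}\le\sqrt n$ columns. Let $L$ be the total number of columns. The rows are $0,\dots,2r$.

Place the following sites on the positive line, at distinct multiples of $10s$: left anchors $y_0,\dots,y_{\kappa-1}$, $\kappa$ right anchors, $\kappa$ payload sites, a filler site, a remote site, and $k-3\kappa$ spare sites. For a cell $e$, define

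$$g_j(e):=\lfloor e_j/D\rfloor,\qquad\mu_j(e):=jD+(e_j\bmod D)\qquad(j<r),$$

$$y_g(e,j):=y_g+\sum_{i<j:\ g_i(e)=g}s^{1-\mu_i(e)}\qquad(j\le r).$$

The levels $\mu_j(e)$ increase strictly with $j$. So $y_g(e,j)$ lies within $2s$ of $y_g$. It depends only on $e_0,\dots,e_{j-1}$.

Given one bit $\beta_e$ per cell, fill the table as follows. All unspecified entries are the filler site.

- In row $j<r$, consider each cell $e$ with $e_{j+1}=\dots=e_r=0$. Its slot $j$ contains a *toll*, consisting of $s^{z\mu_j(e)}$ copies of $y_{g_j(e)}(e,j)$.
- In row $r$, slot $r$ of cell $e$ contains one copy of payload site $e_r$ if $\beta_e=1$.
- For $j<r$, row $2r-j$ is row $j$ reversed in time, with right anchors in place of left anchors.

**The queries.** The set $C_e$ contains the $\kappa$ points $y_g(e,r)$. It contains the analogous points at the right anchors for the mirror cell of $e$, whose digits are complemented. It also contains the filler site, the spare sites, and all payload sites except $e_r$. These are $k$ centers, pairwise at least $8s$ apart.

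**Lemma 4.2.** *Under $C_e$, some path costs at most $(8m^2)^z$ if $\beta_e=0$, and every path costs at least $s^z$ if $\beta_e=1$.*

*Proof.* For $j\le r$, let the *gate* $\Gamma_j$ be slot $j$ of the cell $(e_0,\dots,e_j,0,\dots,0)$. Let $\Gamma_{2r-j}$ be slot $2r-j$ of the last cell that begins with $e_0,\dots,e_j$. The gates $\Gamma_0,\dots,\Gamma_{2r}$ are disjoint sets of columns and appear in this order.

Consider a toll in row $j<r$ whose cell $e'$ begins with $e_0,\dots,e_{j-1}$, and let $g=g_j(e')$. Its distance to $C_e$ is

$$\sum_{j\le i<r:\ g_i(e)=g}s^{1-\mu_i(e)}.\tag{6}$$

If $e'_j=e_j$, the term $i=j$ shows that the toll costs at least $s^z$. This is the toll in $\Gamma_j$.

If $e'_j<e_j$, every level in (6) exceeds $\mu_j(e')$. The distance is then at most $2s^{-\mu_j(e')}$, and the toll costs at most $2^z$. Such tolls with the same $g$ lie at the same point and have geometrically increasing multiplicities, so together they cost at most $2^{z+1}$. The sum (6) is empty for all but at most $r$ values of $g$. Thus all tolls with $e'_j<e_j$ together cost at most $2^{z+1}r$.

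Suppose $\beta_e=0$. For $j<r$, use row $j$ from the first column of $\Gamma_{j-1}$ (column $1$ if $j=0$) until just before $\Gamma_j$. Use the mirror rule on the right, and use row $r$ in between. This path meets only the cheap tolls above and their mirror counterparts. In row $r$ it stays in cells beginning with $e_0,\dots,e_{r-1}$, where every payload point is a center. Its cost is at most $2r\cdot2^{z+1}r\le(8m^2)^z$.

Suppose $\beta_e=1$, and let $\pi$ cost less than $s^z$. We show by induction that $\pi\ge j$ throughout $\Gamma_j$ for $j\le r$. This is trivial for $j=0$. If it holds for some $j<r$ and $\pi=j$ at the last column of $\Gamma_j$, then the path pays the entire toll in that gate, which is impossible. So $\pi\ge j+1$ from that column on.

Hence $\pi\ge r$ on $\Gamma_r$, and by symmetry $\pi\le r$ there. The path therefore pays for payload site $e_r$, which is farther than $s$ from every center. This is a contradiction. □

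*Proof of Theorem 1.2.* We use the one-way lower bound for indexing (Kremer et al., 1999): a randomized encoding of $N$ bits from which any requested bit can be recovered with probability $2/3$ has length $\Omega(N)$. Here $N=\Omega(kK_-^r)$. Let $q_e$ be the last column of $\Gamma_r$ for query $e$.

**Offline.** Take $r=\lfloor m/2\rfloor$ and list the table row by row. If $m$ is odd, prepend one row of remote points, which no path of cost below $s^z$ can use. By Lemmas 4.1 and 4.2, a factor-$2$ estimate for $C_e$ reveals $\beta_e$.

**All prefixes.** Take $r=m$ and query the prefix of length $rL+q_e$. Its paths use rows $0,\dots,r$ and columns $1,\dots,q_e$. The cheap path of Lemma 4.2 restricts to this range. The left gates force $\pi\ge r$ on $\Gamma_r$, and $\pi\le r$ holds automatically. So the same gap holds.

**One pass.** Take $r=m-1$ and feed rows $0,\dots,r$ to the algorithm. To recover $\beta_e$ from its memory, append $q_e$ remote points and query $C_e$. Paths now use rows $0,\dots,r+1$ and columns $1,\dots,q_e$. Every entry of row $r+1$ costs at least $s^z$, so the preceding argument applies.

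For the optimal cost, let $n_0\ge mL$ be the current length, and further append $2n_0$ copies of each center of $C_e$. If $\beta_e=0$, the optimum is at most $(8m^2)^z$.

If $\beta_e=1$, suppose that some $C'$ costs less than $(s/2)^z$, and put $\delta:=\max_{y\in C_e}\mathrm{dist}(y,C')$. At least $n_0$ copies of every center survive, so $\delta n_0^{1/z}<s/2$. The $k$ centers of $C_e$ are $8s$ apart, so $C'$ is obtained by moving each of them by at most $\delta$. By Minkowski's inequality, the cost of $C'$ on the first $n_0$ points is at least $(s-\delta n_0^{1/z})^z>(s/2)^z$, a contradiction. The optimum is thus at least $(50m^2)^z$.

All these inputs have length at most $(2k+1)(2m+1)^2N\sqrt n$. Since $N\le k(k\log n)^m$, this is at most $n$ for large $c$.

**Sliding windows.** Feed $x_t=2t+\beta_t$ for $t=1,\dots,mL$. To recover $\beta_i$, append $i$ copies of the point $1$, and then copies of $2i$ until the window begins at index $i$. Query $C=\{2i\}$. The indices of positive cost are the $mL$ consecutive indices after $i$, together with $i$ itself exactly when $\beta_i=1$. So the cost is $0$ if $\beta_i=0$, and at least $1$ otherwise.

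**Distinct grid points.** Multiply all coordinates by $100n^2s^{rD}$, or by $100n^2$ in the last construction, and add $t$ to the $t$-th point. The points become distinct integers of size $\mathrm{poly}(n)$. In the original units, the $z$-th root of any cost changes by at most $1/100$. Every gap above remains larger than a factor $4$. □

## A PROOFS OF THE VANILLA TOOLS

### A.1 Proof of Lemma 2.3

Let $S$ be the reweighting, and omit the superscript $h$. First suppose that every grid point is within $2R$ of $C$, but $V:=\mathrm{cost}(X,C)<U_0/4$. If $V=0$, the same bursts give cost zero on $S$.

Otherwise put $U=4V$ and $\lambda=(U_0/U)^{1/z}$. Since $U^{1/z}<1/2$, at most $k$ grid points $y$ satisfy $\mathrm{dist}^z(y,C)<U$. At least one does, because $V>0$ and the weights are integers. Form $C'$ by placing a center at distance $\lambda\,\mathrm{dist}(y,C)<1/2$ from each such $y$. Then every grid point $y$ satisfies

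$$\min\{U_0,\mathrm{dist}^z(y,C')\}=\lambda^z\min\{U,\mathrm{dist}^z(y,C)\}.$$

By integrality of the weights, the same identity holds with $\mathrm{cost}(X,\cdot)$ or $\mathrm{cost}(S,\cdot)$ in place of $\mathrm{dist}^z(y,\cdot)$. Thus $C'$ is moderate, with cost $U_0/4$ on $X$ and hence cost below $U_0$ on $S$. Neither cap is reached, so the guarantee for $C'$ transfers to $C$.

Finally, suppose that $\mathrm{dist}(y,C)>2R$ for some grid point $y$. All grid points are then at distance $(1\pm\varepsilon)\,\mathrm{dist}(y,C)$ from $C$. They are also at distance $(1\pm\varepsilon)R$ from a single center placed at distance $R$ from $y$. That center is covered by the previous cases, and its costs are proportional to those of $C$ up to $1\pm O(\varepsilon)$. □

### A.2 Proof of Lemma 2.2

The analysis follows the importance-sampling approach of Feldman & Langberg (2011) and Huang & Vishnoi (2020), with scores adapted to prefixes. We begin offline.

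**Sampling.** A positive optimum on the grid lies between $2^{-z}$ and $O(n(\sqrt d\Delta)^z)$. Let $V$ range over zero and $O(\ell)$ powers of two covering this range. Let $Y_V$ be the longest prefix on which the $\alpha$-approximation returns a solution of cost at most $\alpha V$.

For an index $t$ of positive weight in $Y_V$, let $a_t$ be its center in that solution. Let $\omega_t$ be the weight of its cluster up to and including $t$. Give $t$ the score

$$\frac{k\,w_t\,\mathrm{dist}^z(x_t,a_t)}{V}+\frac{w_t}{\omega_t},$$

omitting the first term when $V=0$. Define scores for suffixes symmetrically. All scores together sum to $O(k\ell^2)$.

For a parameter $T$, let $p_t$ be $T$ times the total score of $t$, rounded up to a power of two and capped at $1$. Independently keep $t$ with probability $p_t$ and integer weight $w_t/p_t$. The size is $O(Tk\ell^2)$ with high probability.

**One center set.** Fix a prefix $Y$ and a guess with $V/2\le\mathrm{OPT}(Y)\le V$, where $\mathrm{OPT}$ is the vanilla optimum. Then $Y$ is contained in $Y_V$. If $p_t<1$, the sampled weight of $t$ is at most $\omega_t/T$. By a Chernoff bound, the weight of each cluster within $Y$ is preserved within $1\pm\varepsilon$, except with probability $2e^{-\Omega(\varepsilon^2T)}$. This settles the case $V=0$.

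For $V>0$, fix $C$. The triangle and Young inequalities give $\xi=O(\varepsilon^{1-z})$ and a decomposition

$$\mathrm{dist}^z(x_t,C)=\mathrm{dist}^z(a_t,C)+e_t+e'_t,$$

where $|e_t|\le\varepsilon\,\mathrm{dist}^z(a_t,C)$ and $|e'_t|\le\xi\,\mathrm{dist}^z(x_t,a_t)$. We have $\sum_{t\in Y}w_t\,\mathrm{dist}^z(a_t,C)=O(\mathrm{cost}^{(0)}(Y,C))$. When cluster weights are preserved, the first two terms therefore cause relative error $O(\varepsilon)$.

For the third term, each random summand has magnitude at most $\xi V/(kT)$, and $\sum_{t\in Y}w_t|e'_t|\le\alpha\xi V$. By Bernstein's inequality, its error exceeds $\varepsilon V$ with probability at most $2\exp(-\Omega(\varepsilon^2kT/\xi^2))$.

**All center sets.** By Lemma 2.3, it suffices to treat moderate $C$. We may delete centers farther than $2R$ from the grid.

Narayanan & Nelson (2019) give a map $\phi:\mathbb R^d\to\mathbb R^{O(\varepsilon^{-2}\log n)}$ such that

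$$\|x-y\|\le\|\phi(x)-\phi(y)\|\le(1+\varepsilon)\|x-y\|$$

for every input point $x$ and every $y\in\mathbb R^d$. The images of all possible remaining centers lie in a ball of radius $O(R)$. Cover this ball by $\exp(O(\varepsilon^{-2}\ell^2))$ cubes of diameter $\varepsilon/n$, and choose one preimage for each cube that has one.

Replacing each center by its representative changes $\mathrm{dist}(x,C)$ by at most $\varepsilon\,\mathrm{dist}(x,C)+\varepsilon/n$. Both $Y$ and its sample have weight $O(n)$, and moderate costs are $\Omega(1)$. By Minkowski's inequality, the guarantee for the representatives transfers to $C$ with error $O(\varepsilon)$.

Taking $T=\Theta(\xi^2\varepsilon^{-4}\ell^2)$ permits a union bound over all $k$-tuples of representatives and all prefixes and suffixes.

**One pass.** A concatenation of two-sided vanilla coresets is a two-sided coreset of the concatenation. So merge-and-reduce (Bentley & Saxe, 1980) applies, with accuracy $\Theta(\varepsilon/\log n)$ at each level. Sending $C$ to infinity shows that a coreset preserves total weight up to its accuracy, so total weights remain $O(n)$. □

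## B SLIDING WINDOWS

### B.1 Proof of Theorem 1.1(d)

Bursts can cross block boundaries, so we need an approximation that remains valid in any context. For real-weighted sequences of equal length, write $X\preceq X'$ if

$$\mathrm{cost}^{(h)}\big((X\circ Z)_{>a},C\big)\le\mathrm{cost}^{(h)}\big((X'\circ Z)_{>a},C\big)$$

for all real-weighted $Z$, all $a\ge0$, all $h\le m$ and all $C$.

This relation is transitive. It is preserved by scaling both sides and by appending a common sequence. It is also preserved by prepending a common sequence $Y$: once the bursts starting in $Y$ are fixed, what remains is a suffix of $X\circ Z$ with a reduced budget. Consequently,

$$X_1\preceq X_1'\ \text{ and }\ X_2\preceq X_2'\quad\Longrightarrow\quad X_1\circ X_2\preceq X_1'\circ X_2'.\tag{7}$$

**Lemma B.1.** *With high probability, one can compute a reweighting $S$ of $X$, of size $mL+O^*(kK^m)$, such that $(1-\varepsilon)X\preceq S\preceq(1+\varepsilon)X$.*

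*Proof.* Let $q$ be the length of $X$. If $q\le mL$, keep everything. Otherwise put $p_i=q-iL$ for $0\le i\le m$. Apply Lemma 3.1 with $r=m$ to the reversal of each $X_{\le p_i}$. Make all the resulting cuts, and also cut at $p_m$. Keep $X_{>p_m}$ exactly, and apply Lemma 2.2 to each earlier piece. After rescaling $\varepsilon$, the sequence $S_{(a,p_i]}$ is an $\varepsilon$-coreset of $X_{(a,p_i]}$ for $m$ bursts, for every $a$ and $i$.

For $a\ge p_m$ we have $S_{>a}=X_{>a}$, and the required inequalities are immediate. Let $a<p_m$. A burst contains both $p_i$ and $p_i+1$ for at most one $i$, so one of these $m+1$ boundaries is crossed by no burst. Thus every $Y$ of length $q$ satisfies

$$\mathrm{cost}^{(h)}\big((Y\circ Z)_{>a},C\big)=\min_{\substack{0\le i\le m\\0\le j\le h}}\Big[\mathrm{cost}^{(j)}(Y_{(a,p_i]},C)+\mathrm{cost}^{(h-j)}\big((Y\circ Z)_{>p_i},C\big)\Big].$$

For $Y=S$, each of the two terms lies between its values for $Y=(1-\varepsilon)X$ and $Y=(1+\varepsilon)X$. For the first term this is the coreset guarantee. For the second it follows from $S_{>p_i}=X_{>p_i}$ and monotonicity in the weights. □

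Now maintain blocks of dyadic lengths as in a binary counter. When two blocks have equal length, concatenate them and apply Lemma B.1 with accuracy $\varepsilon'=\Theta(\varepsilon/\log n)$. Runs of zero weights between stored boundaries can be skipped during this computation.

By (7) and induction, a block at level $i$ lies, under $\preceq$, between $(1-\varepsilon')^i$ and $(1+\varepsilon')^i$ times its original data. By (7) again, the concatenation of all current blocks lies between $(1-\varepsilon)X$ and $(1+\varepsilon)X$. Taking $Z$ empty shows that it is an $\varepsilon$-coreset on every suffix. There are $O(\log n)$ blocks, which gives the stated space bound. □

### B.2 Proof of Theorem 1.3

Divide time into blocks of length $\lceil\gamma L/2\rceil$. Extending a burst to whole blocks gives length at most $(1+\gamma)L$. Any $m$ extended bursts occupy at most $M:=\lceil4m/\gamma\rceil$ blocks.

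We use the superimposed code of Kautz & Singleton (1964). Choose a prime $P=O(M\varepsilon^{-1}\log n)$ with $P\ge M\varepsilon^{-1}\log_2n$. Assign to the blocks distinct polynomials over $\mathbb F_P$ of degree at most $\log_2n$. For $(a,y)\in\mathbb F_P^2$, the *class* $(a,y)$ consists of the blocks whose polynomial takes the value $y$ at $a$. Run Lemma 2.2 for each class, giving weight zero to all other blocks. This stores $O^*(kP^2)=O^*(k/\gamma^2)$ records.

Given a window, a center set $C$ and a set $\mathcal D$ of at most $M$ blocks, add the estimated window costs of the classes disjoint from $\mathcal D$, and divide by $P$. Blocks of $\mathcal D$ contribute nothing. Any other block lies in $P$ classes, and at most $M\log_2n\le\varepsilon P$ of them meet $\mathcal D$. The result therefore lies between $(1-\varepsilon)^2$ and $1+\varepsilon$ times the vanilla cost of the window outside $\mathcal D$.

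Minimize this quantity over the sets $\mathcal D$ obtained by extending $m$ bursts. Extending the optimal bursts gives the upper bound. Every candidate is a union of $m$ intervals of length at most $(1+\gamma)L$, which gives the lower bound. Rescaling $\varepsilon$ completes the proof. □
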